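# When does the boosted decision tree score have a probability density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limiting score of a boosted decision tree (BDT) when the trees are independent within each class and the $m$-th tree has misclassification rate $\frac12(1-c\lambda^m)$. In the weak-learner approximation this score is a Bernoulli convolution, which has no density for infinitely many $\lambda>1/2$. We prove that the exact tree weights behave differently. a) For *every* $\lambda\in(1/2,1)$, the scores of Adaptive BDT and of two-node, squared-loss Gradient BDT have densities for all $c$ outside a set of Hausdorff dimension zero, which depends on $\lambda$. b) This is caused by the cubic correction to the tree weights, whatever the terms of fifth and higher order are. c) For explicit $\lambda>1/2$, no correction of fourth or higher order can produce a density. d) For the same $\lambda$ and explicit $c$, both methods have singular scores, so the exceptional set in a) cannot be removed.

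## I. INTRODUCTION

BDT methods are standard tools for separating signal from background, and their scores are usually described by probability densities. Xia [1] derived the score distributions of Adaptive BDT (AdaBDT) and Gradient BDT (GradBDT), treating the trees as independent within each class. Both are approximately Gaussian for weak trees (see also Ref. [2]). In the worked example of Ref. [1], the misclassification rates approach $1/2$ geometrically, and the histograms settle after about 15 trees. The limit of such a training has bounded support, so it is not exactly Gaussian. We ask whether it has a density at all.

The weak-learner approximation turns this into a classical question about the series $\sum\pm\lambda^m$. Erdős [3] showed that its law is singular when $1/\lambda\in(1,2)$ is a Pisot number, such as the golden ratio. Solomyak [4] obtained a density for almost every $\lambda\in(1/2,1)$, and Shmerkin [5] showed that the exceptional $\lambda$ have dimension zero. Varjú [6] gave explicit algebraic $\lambda$ with a density. The exceptions disappear if a fresh random error is inserted at every step [7], but boosting supplies no such errors.

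Boosting does supply a deterministic correction, of order $\lambda^{3m}$ in the $m$-th weight. We show that this exponentially small relative change leaves no exceptional $\lambda$, Pisot values included. Sign patterns that collide near tree $m$ are separated again at resolution $\lambda^{3m}$, so one third of the entropy lost in collisions is recovered. It turns out that one third is always enough, while one quarter is not.

The proof follows Shmerkin's strategy [5] of splitting the series into a part of full dimension and a part with Fourier decay. For the first part we adapt Hochman's entropy argument [8] to conditional laws on the fibres of a self-affine measure of Przytycki–Urbański type [9]. A related adaptation to random measures appears in Ref. [10].

The model and results are stated in Sec. II. The entropy loss is bounded in Sec. III, the density is obtained in Sec. IV, and singular scores are constructed in Sec. V. Section VI is a summary.

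## II. REVIEW OF THE MODEL AND STATEMENT OF THE RESULTS

The tree outputs $k_1,k_2,\ldots\in\{-1,1\}$ are independent within each class and are used once each, in this order. The two classes have equal total weight. Their misclassification rates are
$$\epsilon_m^S=\tfrac12(1-c_S\lambda^m),\qquad \epsilon_m^B=\tfrac12(1-c_B\lambda^m),$$
with $0<\lambda<1$ and $0<c_S,c_B\le1$. The example of Ref. [1], read with a decaying exponential, has $\lambda=e^{-1/5}$, $c_S=0.8$ and $c_B=0.6$. The limiting score is
$$y=\sum_{m\ge1}\alpha_mk_m .$$
For $c_S=c_B=c$ the weights are given in Table I and derived in Appendix A. They satisfy
$$\alpha_m=A(\lambda^m+u\lambda^{3m})+O(\lambda^{5m}),\qquad A\ne0. \tag{1}$$

*Table I. Tree weights and cubic coefficients.*

| Method | $\alpha_m$ | $u$ |
|---|---|---|
| Weak-learner approximation | $c\lambda^m$ | $0$ |
| AdaBDT | $\operatorname{artanh}(c\lambda^m)$ | $c^2/3$ |
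| GradBDT (two nodes, squared loss) | $c\lambda^m\prod_{i<m}(1-c^2\lambda^{2i})$ | $c^2/(1-\lambda^2)$ |

Relative to fair independent signs, the signal law of $(k_m)$ has density $\prod_m(1+c_S\lambda^mk_m)$. This is bounded above and away from zero, and the same holds for background. The existence of a score density is therefore unaffected if we take the $k_m$ to be fair, as we do from now on. We call a law *singular* if it is carried by a set of Lebesgue measure zero.

**Theorem 1.** *For every $\lambda\in(1/2,1)$ there is a set $E_\lambda\subset\mathbb R$ of Hausdorff dimension zero such that $y$ has a density whenever the weights satisfy Eq. (1) with $u\notin E_\lambda$.*

The set $E_\lambda$ does not depend on the remainder in Eq. (1).

**Theorem 2.** *Let $r\ge12$, and let $\lambda\in(1/2,1)$ solve $\lambda+\lambda^2+\dots+\lambda^r=1$. Then $y$ is singular in each of the following cases.*

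*(a) $\alpha_m=A\lambda^m+O(\lambda^{4m})$ with $A\neq0$.*

*(b) Eq. (1) holds with $u=\lambda^j/(1-\lambda^3-\lambda^6-\dots-\lambda^{3r})$ for an integer $j$.*

**Corollary.** *Fix $\lambda\in(1/2,1)$. The AdaBDT and GradBDT scores of Table I have densities, for signal and for background, for all $c\in(0,1]$ outside a set of Hausdorff dimension zero. For the $\lambda$ of Theorem 2 this set is infinite. For AdaBDT, the density statement also holds with $c=c_S$ and any fixed ratio $c_B/c_S$.*

Indeed, $u$ is a nonconstant analytic function of $c$ by Table I and Appendix A, so the preimage of $E_\lambda$ has dimension zero. Every large $j$ in Theorem 2(b) gives an admissible $c$.

The threshold $1/2$ is sharp. The range of $y$ is covered by $2^N$ intervals of length $O(\lambda^N)$, so $y$ is singular for $\lambda<1/2$.

## III. ENTROPY OF THE SCORE IN THE WEAK-LEARNER APPROXIMATION

Entropy $H$ and mutual information $I$ are measured in bits. For a bounded random variable $U$ and real $i\ge0$, put $[U]_i=\lfloor2^iU\rfloor$ and $H_i(U)=H([U]_i)$. The same notation is used for laws.

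The value $H_i(U)$ changes by $O(1)$ if $U$ is translated, if $U$ is perturbed by $O(2^{-i})$, or if $i$ changes by $O(1)$. Adding an independent variable lowers it by at most $O(1)$. Since conditioning reduces entropy, for $i\le i'$ and any side information $\mathcal G$,
$$H_{i'}(U)-H_i(U)\ge H_{i'}(U|\mathcal G)-H_i(U|\mathcal G)-O(1). \tag{2}$$

We use four published results. In the first two, $U=\sum_{m\ge1}D_m2^{-am}$, where $a>0$ and the digits $D_m$ are independent, identically distributed and finitely valued. The $n$-th partial sum is $U_n$.

**(T1)** (Feng and Hu [11], Theorem 2.8, with the chain rule.) The limit $e=\lim H_{an}(U)/n$ exists, and $I(D_1,\dots,D_n;U)=en$ for every $n$.

**(T2)** (Hochman [8], Theorem 1.3.) If $e<a$, then $H_{qan}(U_n)-H_{an}(U_n)=o(n)$ for every fixed $q>1$.

**(T3)** (Hochman [8], Theorem 2.7, averaged over components.) Given $\varepsilon>0$, an integer $\ell\ge1$ and a bounded interval, there is $\delta>0$ such that the following holds for large integers $L$. If $\mu,\eta$ are laws on that interval and $H_L(\mu*\eta)<H_L(\mu)+\delta L$, then at least $H_L(\eta)-4\varepsilon L$ of the integers $1\le i\le L$ satisfy
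$$H_{i+\ell}(\mu)-H_i(\mu)\ge(1-2\varepsilon)\ell .$$

**(T4)** (Shmerkin [5], Lemma 2.1.) Let $\mu,\eta$ be compactly supported laws. Suppose that $\mu$ vanishes on all sets of Hausdorff dimension less than one, and that $|\hat\eta(t)|=O(|t|^{-\sigma})$ for some $\sigma>0$. Then $\mu*\eta$ has a density.

Write $\theta=1/\lambda$ and $\chi=\log_2\theta$, and let
$$h=\lim_{n\to\infty}\frac1nH_{\chi n}\Big(\sum_m k_m\lambda^m\Big).$$
At resolution $\lambda^N$, the first $N/3$ trees carry at most one bit each, and the others carry about $h$ bits each. A density requires $\chi N$ bits. The next lemma says that this budget always suffices.

**Lemma 1.** *If $\sqrt2\le\theta<2$, then $1+2h>3\chi$.*

The computer-assisted bound $h/\chi>0.98$ of Feng and Feng [12] gives this for $\theta\le1.94$, but not near $2$. We give a direct proof for the whole range.

*Proof.* The even terms form a series with ratio $\lambda^2\le1/2$. Its partial sums up to index $n$ are $\lambda^n$-separated, so $h\ge1/2$. This settles $\theta<2^{2/3}$.

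For the other $\theta$, rescale the series to $[0,1]$ and let $F$ be its distribution function. It is continuous, and
$$F(x)=\tfrac12F(\theta x)+\tfrac12F(\theta x-\theta+1),\qquad F(1-x)=1-F(x). \tag{3}$$
Put $\Delta=2-\theta$ and $f=F(\Delta)$. The value of the series determines $k_1$ unless it lies in $[1-\lambda,\lambda]$, which has probability $f$. Hence $1-h\le f$ by (T1), and it suffices to prove $f<\frac32(1-\chi)$. Suppose instead that
$$f\ge-\tfrac32\log_2(1-\Delta/2)>1.08\,\Delta\,(1+\Delta/4). \tag{4}$$

Let $M=\sup_{[0,1]}|F(x)-x|$. For $x\le1-\lambda$ we have $F(x)=F(\theta x)/2$, so $|F(x)-x|\le M/2+\Delta/4$. For $1-\lambda\le x\le1/2$ we have $0\le\frac12-F(x)\le f/2$ and $0\le\frac12-x\le\Delta/2$. By symmetry,
$$M\le\max(\Delta,f)/2=f/2 .$$
We now apply Eq. (3) at $x=\Delta$.

- If $1.87\le\theta<2$, then $\theta^2\Delta\le1-\lambda$. Thus $f=F(\theta^3\Delta)/8\le\Delta+f/16$, and $f<1.07\Delta$.
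- If $1.76\le\theta\le1.87$, then $\theta\Delta\le1-\lambda$. Thus $f=F(\theta^2\Delta)/4\le\theta^2\Delta/4+f/8$, and $f\le\Delta$.
- If $1.71\le\theta\le1.76$, then $\Delta\le1-\lambda$ and $\theta\Delta\le1/2$. Thus $f\le1/4<1.05\Delta$.
- If $2^{2/3}\le\theta\le1.71$, put $x_0=1+\theta-\theta^2$. Equation (3) gives $f\le\frac23\theta\Delta+\frac23F(x_0)$. If $x_0>0$, then $\theta<1.62$, $\Delta>0.38$ and $x_0<0.068$, so $F(x_0)=F(\theta^4x_0)/16\le1/32$. For either sign of $x_0$ we obtain $f\le1.14\Delta$, while $\Delta\ge0.29$.

Each case contradicts Eq. (4). ∎

## IV. SCORE DISTRIBUTION WITH THE CUBIC CORRECTION

We now prove Theorem 1. Take $A=1$. A sum of independent variables has a density as soon as one subsum does. If $d$ is the largest integer with $\lambda^d>1/2$, then $(\alpha_{dm})$ satisfies Eq. (1) with $\lambda^d$ in place of $\lambda$ and the same $u$. We may therefore assume $1/2<\lambda\le2^{-1/2}$.

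By Lemma 1, we can fix an integer $s\geq2$ with $3/s<1+2h-3\chi$. Let $\xi_m=0$ if $s$ divides $m$, and $\xi_m=k_m$ otherwise. Then $y$ is the sum of the independent variables
$$y'=\sum_m\alpha_m\xi_m,\qquad y''=\sum_j\alpha_{sj}k_{sj}.$$
We show that they satisfy the two hypotheses of (T4).

Define
$$X=\sum_m\xi_m\lambda^m,\qquad W=\sum_m\xi_m\lambda^{3m},\qquad V=\tilde X+uW,$$
where $\tilde X$ is a copy of $X$ built from independent signs. In this section $n$ is always a multiple of $s$. Subscripts on $X,\tilde X,W$ denote partial sums, $\xi^n=(\xi_1,\dots,\xi_n)$, and $V_n=\tilde X_{3n}+uW_n$. Then
$$X=X_n+\lambda^nX^{(n)},\qquad V=V_n+\lambda^{3n}V^{(n)}, \tag{5}$$
where $(X^{(n)},V^{(n)})$ is a copy of $(X,V)$, independent of the signs in $(X_n,V_n)$.

Results (T1) and (T2) apply to $X$, with blocks of $s$ terms as digits. Put $g=\lim H_{\chi n}(X)/n$. Restoring the omitted signs adds at most $1/s$ bits per term, so $g\ge h-1/s$. Hence
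$$\kappa:=(1-1/s)+2g-3\chi>0. \tag{6}$$

For fixed $q>1$, let $T_n=[X_n]_{q\chi n}$. Conditioning on $T_n$ almost freezes the linear sum. The next lemma shows that the randomness left in the cubic sum makes up for the missing entropy of $\tilde X$.

**Lemma 2.** *Suppose $g<\chi$. There is a set $E'$ of Hausdorff dimension zero such that, for $u\notin E'$ and every fixed $q>1$,*
$$H_{3\chi n}(V_n|T_n)=3\chi n-o(n).$$

*Proof. Step 1: a common entropy rate at most scales.* Let $\mu_x$ be the conditional law of $V$ given $X=x$. For integers $i\ge0$ and $\ell\ge1$, choose $n=n(i)$ with $3\chi n=i+O(1)$. By Eq. (5), $\mu_X$ is a mixture of translates of $\mu_{X^{(n)}}$ scaled by $\lambda^{3n}$. Equation (2), applied conditionally on $X$, gives
$$H_{i+\ell}(\mu_X)-H_i(\mu_X)\ge\mathbb E\big[H_\ell(\mu_{X^{(n)}})\,\big|\,X\big]-O(1). \tag{7}$$
Thus $a_i=\mathbb EH_i(\mu_X)$ is superadditive up to a constant, and $a_i/i$ has a limit $\beta\le1$.

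Fix a large $\ell$ and sum Eq. (7) over $i=0,\ell,\dots,(J-1)\ell$. The shift of $(\xi_m)$ by $s$ places is mixing, so the average of the bounded variables $H_\ell(\mu_{X^{(n(i))}})$ tends to $a_\ell$ in $L^2$ as $J\to\infty$. Letting $\ell\to\infty$ afterwards gives
$$\mathbb E\big(\beta-H_L(\mu_X)/L\big)_+\to0\qquad(L\to\infty).$$

Now put $e_i=(H_{i+\ell}(\mu_X)-H_i(\mu_X))/\ell$. By Eq. (7) and Jensen's inequality, $\mathbb E(\beta-e_i)_+\to0$ as $\ell\to\infty$, uniformly in $i$. By telescoping, $L^{-1}\sum_{i\le L}\mathbb Ee_i\to\beta$ for each $\ell$. Therefore
$$\lim_{\ell\to\infty}\limsup_{L\to\infty}\frac1L\sum_{i\le L}\mathbb E|e_i-\beta|=0. \tag{8}$$

*Step 2: changing the conditioning.* Put $C_n=[X]_{\chi n}$ and $Q_n=[V_n]_{3\chi n}$. By (T1), $I(\xi^n;X)=gn$. Also $I(\xi^n;C_n)=H(C_n)-O(1)=gn+o(n)$. Hence $I(\xi^n;X|C_n)=o(n)$.

The variable $Q_n$ is a function of $\xi^n$ and of signs independent of $(\xi_m)$. So $I(Q_n;X|C_n)=o(n)$ as well, and
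$$H_{3\chi n}(V|C_n)=H_{3\chi n}(V|X)+o(n)=3\chi\beta n+o(n). \tag{9}$$
By (T2), $H(T_n|C_n)=o(n)$, and clearly $H(C_n|T_n)=O(1)$. Consequently, for every fixed $q>1$,
$$H(T_n)=gn+o(n),\qquad H(Q_n|T_n)=3\chi\beta n+o(n). \tag{10}$$
It remains to show that $\beta=1$.

*Step 3: the exceptional set.* Call $u$ *$(K,n)$-separated* if any two values of $V_n$ arising from different $\xi^n$ differ by more than $\lambda^{3Kn}$. Since $\lambda^3<1/2$, different $\xi^n$ give values of $W_n$ at least $\lambda^{3n}$ apart. The $u$ that are not $(K,n)$-separated are therefore covered by $2^{8n}$ intervals of length $2\lambda^{3(K-1)n}$.

Let $E'$ consist of those $u$ which, for every integer $K\ge2$, are $(K,n)$-separated for only finitely many $n$. Its dimension is at most $8/(3\chi(K-1))$ for every $K$, and so is zero.

Fix $u\notin E'$. Choose $K$ and an infinite sequence of $n$ for which $u$ is $(K,n)$-separated, and take $q=K$. Then $[V_n]_{3\chi Kn}$ determines $\xi^n$, so
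$$H_{3\chi Kn}(V_n|T_n)\ge H(\xi^n|T_n)+H_{3\chi n}(\tilde X_{3n})-O(1)=(1-1/s+2g)n-o(n).$$

Let $\eta$ be the conditional law of $\lambda^{-3n}V_n-Q_n$ given $(T_n,Q_n)$. It is a random law on $[0,1)$. Put $L=\lceil3\chi(K-1)n\rceil$. Since $H(Q_n)\le3\chi n+O(1)$, Eq. (6) gives
$$\mathbb EH_L(\eta)\ge\kappa n-o(n).$$
Also $H_L(\eta)\le L$. Hence there is $p>0$ such that $\Pr(H_L(\eta)\ge pL)\ge p$ for all large $n$ in the sequence.

*Step 4: entropy growth.* Suppose $\beta<1$, and choose $0<\varepsilon<\min(p/8,(1-\beta)/4)$. By Eq. (8) and Markov's inequality, we can choose $\ell$ so that the following holds for large $L$ with probability at least $1-p/2$: fewer than $pL/2$ of the integers $i\le L$ satisfy
$$H_{i+\ell}(\mu_{X^{(n)}})-H_i(\mu_{X^{(n)}})\ge(1-2\varepsilon)\ell .$$
Then (T3) shows that, with probability at least $p/2$,
$$H_L(\eta*\mu_{X^{(n)}})\ge H_L(\mu_{X^{(n)}})+\delta L .$$
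Otherwise the convolution loses at most $O(1)$ bits.

The variable $[V]_{3\chi Kn}$ determines $Q_n$ up to $O(1)$ choices. The chain rule and Eqs. (5) and (10) therefore give
$$\begin{aligned}
H_{3\chi Kn}(V|T_n,X^{(n)})&\ge H(Q_n|T_n)+\mathbb EH_L(\eta*\mu_{X^{(n)}})-O(1)\\
&\ge3\chi\beta Kn+p\delta L/2-o(n).
\end{aligned}$$
But $(T_n,X^{(n)})$ determines $C_{Kn}$ up to $O(1)$ choices. By Eq. (9), the left side is at most $3\chi\beta Kn+o(n)$. This is a contradiction, so $\beta=1$. ∎

If $g=\chi$, we set $E'=\emptyset$. We now return to the actual weights.

**Lemma 3.** *If $u\notin E'$, the law of $y'$ vanishes on all sets of Hausdorff dimension less than one.*

*Proof.* First suppose $g<\chi$. Let $m,n$ be multiples of $s$ with $m/4\le n\le m/2$. Form $X_n,W_n,T_n$ from the signs with indices in $(m,m+n]$, taking $q=11$. Form $\tilde X_{3n}$ from those in $(3m,3m+3n]$. By Eq. (1), the two blocks contribute
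$$\lambda^mX_n+\lambda^{3m}V_n+O(\lambda^{5m})$$
to $y'$. Let $\mathcal G$ consist of $T_n$ and all signs outside the blocks. Both $5m$ and $m+11n$ are at least $3m+3n$. Given $\mathcal G$, we thus have
$$y'=\text{constant}+\lambda^{3m}V_n+O(\lambda^{3m+3n}).$$
Equation (2) and Lemma 2 give
$$H_{3\chi(m+n)}(y')-H_{3\chi m}(y')\ge3\chi n-o(n). \tag{11}$$
If $g=\chi$, Eq. (11) follows by conditioning on all signs outside the second block. Adding Eq. (11) along a sequence of $m$ with successive ratios close to $4/3$, we obtain
$$H_{\chi N}(y')=\chi N-o(N). \tag{12}$$

Suppose that a set of dimension less than $\tau<1$ has positive probability. Group the intervals of arbitrarily fine covers by length. For infinitely many $N$, this gives a union of at most $\lambda^{-\tau N}$ intervals of length $\lambda^N$ with probability at least $N^{-2}$. The words $\xi^N$ compatible with this event also have total probability at least $N^{-2}$.

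The Hamming distance to this set of words deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/N}$, by the bounded differences inequality. So the distance is at most $N^{2/3}$ with probability $1-o(1)$. Changing at most $N^{2/3}$ signs shifts the sum by one of $2^{o(N)}$ amounts. Thus, with probability $1-o(1)$, $y'$ lies in a fixed union of $\lambda^{-\tau N}2^{o(N)}$ intervals of length $\lambda^N$. This gives $H_{\chi N}(y')\le\tau\chi N+o(N)$, contrary to Eq. (12). ∎

**Lemma 4.** *There is a set $E''$ of Hausdorff dimension zero, depending only on $\lambda$ and $s$, such that for $u\notin E''$ the characteristic function of $y''$ is $O(|t|^{-\sigma})$ for some $\sigma>0$.*

The calculation is given in Appendix B. Lemmas 3 and 4 and (T4) prove Theorem 1, with $E_\lambda=E'\cup E''$. ∎

## V. SCORE DISTRIBUTIONS WITHOUT A DENSITY

We prove Theorem 2 by an entropy count in the spirit of Garsia [13]. A convergent sum of independent discrete variables either has a density or is singular [14]. A bounded variable with a density has $H_i/i\to1$. It is therefore enough to show that $\limsup H_{\chi N}(y)/N<\chi$.

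Take $A=1$. The equation for $\lambda$ gives $1/\lambda=2-\lambda^r$. Hence
$$1-\chi=-\log_2(1-\lambda^r/2),\qquad (2\lambda)^r=(1-\lambda^r/2)^{-r}.$$
Using $\lambda<0.52$, $r\ge12$ and $1/(2\ln2)=0.7213\ldots$, we find
$$1-\chi<0.724\cdot2^{-r}. \tag{13}$$

In case (b), $y=S_N+O(\lambda^N)$, where
$$S_N=\sum_{m\le N/5}\alpha_mk_m+\sum_{N/5<m\le N/3}(\lambda^m+u\lambda^{3m})k_m+\sum_{N/3<m\le N}\lambda^mk_m .$$
Call a set of indices *neutral* if its terms in $S_N$ add to zero. Reversing the signs in a neutral set preserves $S_N$. If a sign sequence has $R$ disjoint nonempty neutral sets, then at least $2^R$ sequences share its value of $S_N$. Thus
$$H(S_N)\le N-\mathbb ER .$$

Call $\{m,\dots,m+r\}$ a *run* if $k_{m+1}=\dots=k_{m+r}=-k_m$. This event has probability $2^{-r}$. A run in the third range is neutral. A run in the second range contributes
$$k_mu\lambda^{3m}(1-\lambda^3-\dots-\lambda^{3r})=k_m\lambda^{3m+j}.$$
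The index $3m+j$ lies in the third range for all but $O(1)$ of these $m$. Together with the run, it forms a neutral set whenever $k_{3m+j}=-k_m$. The expected number of neutral sets of the two kinds is
$$\Big(\frac23+\frac12\cdot\frac2{15}\Big)2^{-r}N-O(1)=\frac{11}{15}\,2^{-r}N-O(1).$$

Two runs meet only if one starts at the last index of the other. An extra index $3m+j$ lies in at most $r+1$ possible runs. The expected number of intersecting pairs is therefore at most
$$(r+2)4^{-r}N<0.004\cdot2^{-r}N .$$
Discarding one set from each such pair gives $\mathbb ER\ge0.729\cdot2^{-r}N-O(1)$. With Eq. (13), this proves (b).

In case (a), keep the exact weights for $m\le N/4$ and use $\lambda^m$ afterwards. The runs in $(N/4,N]$ give the same estimate with $3/4$ in place of $11/15$. ∎

The two theorems reflect the position of one constant:
$$\frac23<\frac1{2\ln2}<\frac{11}{15}<\frac34 .$$

## VI. SUMMARY

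We have studied AdaBDT and two-node, squared-loss GradBDT for trees that are independent within each class and have misclassification rates $\frac12(1-c\lambda^m)$. For every $\lambda>1/2$ the limiting score has a density, except for a zero-dimensional set of $c$. When $1/\lambda$ is a Pisot number, the weak-learner approximation therefore predicts the wrong type of distribution for almost every $c$. The cubic correction is responsible, and a correction of fourth order would not suffice for all $\lambda$. Exceptional values of $c$ do occur. Theorem 1 does not identify an individual good value, so the particular amplitudes used in Ref. [1] remain undecided.

## APPENDIX A: THE TREE WEIGHTS

Expectations in this appendix refer to the signal and background laws.

For AdaBDT, let $w_m$ be the signal's share of the exponential loss before tree $m$, with $w_1=1/2$. By independence, the weighted misclassification rate is $(1-\gamma_m)/2$, where
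$$\gamma_m=\lambda^m\big(w_mc_S+(1-w_m)c_B\big),\qquad \alpha_m=\operatorname{artanh}\gamma_m .$$
For $c_S=c_B$ this is the entry in Table I. In general, the tree multiplies the signal loss by $(1-\gamma_mc_S\lambda^m)\cosh\alpha_m$, and similarly for background. So $z_m=\ln(w_m/(1-w_m))$ satisfies
$$z_{m+1}-z_m=\ln\frac{1-\gamma_mc_S\lambda^m}{1-\gamma_mc_B\lambda^m}. \tag{A1}$$
The increments are $O(\lambda^{2m})$, and therefore $w_m=w+O(\lambda^{2m})$ for some $w\in(0,1)$. Put $A=wc_S+(1-w)c_B$. The right side of Eq. (A1) is then $-A(c_S-c_B)\lambda^{2m}+O(\lambda^{4m})$. Summing the tail and expanding $\alpha_m$ gives Eq. (1) with
$$u=\frac{A^2}{3}+\frac{w(1-w)(c_S-c_B)^2}{1-\lambda^2}.$$

Fix $c_B/c_S$ and put $c=c_S$. Each $z_m$ is analytic in $c$. For large $m$, the right side of Eq. (A1) is holomorphic and uniformly $O(\lambda^{2m})$ when $(z_m,c)$ stays in a fixed complex neighbourhood of $(\lim z_m,c)$. Thus $z_m$ converges uniformly in a complex neighbourhood of each admissible $c$, and $u$ is analytic. It is nonconstant, because $u>0$ and $u\to0$ as $c\to0$.

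For GradBDT, take $c_S=c_B=c$ and $\gamma_m=c\lambda^m$. Let $Y=\pm1$ be the class and $y_m$ the score after $m$ trees. Suppose that $\mathbb E[y_{m-1}|Y]=b_{m-1}Y$, starting from $b_0=0$. The least-squares node values are
$$\mathbb E[Y-y_{m-1}|k_m]=(1-b_{m-1})\gamma_mk_m .$$
Hence $\alpha_m=(1-b_{m-1})\gamma_m$ and $1-b_m=(1-b_{m-1})(1-\gamma_m^2)$, as in Ref. [1]. Equation (1) follows with $A=c\prod_{i\ge1}(1-c^2\lambda^{2i})$ and $u=c^2/(1-\lambda^2)$.

## APPENDIX B: THE CHARACTERISTIC FUNCTION

We prove Lemma 4 by the counting method of Erdős and Kahane (see Ref. [15]), applied to $u$ instead of $\lambda$. Put $b=\lambda^{-s}$ and $\rho=1/(8b^4)$, and let $\|x\|$ be the distance from $x$ to the nearest integer. For $1\le\tau\le b^3$, define
$$x_j=\tau b^{3N-j}+\tau u\,b^{3N-3j},\qquad 2N/3\le j\le3N .$$
Let $B_{N,\delta}$ be the set of $u$ for which some $\tau$ gives $\|x_j\|>\rho$ for at most $\delta N$ of these indices. Put
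$$E''=\bigcap_{\delta>0}\limsup_{N\to\infty}B_{N,\delta}.$$

Restrict $u$ to a bounded interval, and let $K_j$ be the integer nearest to $x_j$. There are $O(1)$ possibilities for $(K_{3N},K_{3N-1})$. We have
$$x_{j-1}=(b+b^3)x_j-b^4x_{j+1}.$$
Given $K_j$ and $K_{j+1}$, there are thus at most $4b^4+1$ possibilities for $K_{j-1}$. There is only one if all three distances to the integers are at most $\rho$.

Choosing the exceptional indices first, we see that $B_{N,\delta}$ produces $O(2^{\omega(\delta)N})$ sequences $(K_j)$, where $\omega(\delta)\to0$ as $\delta\to0$. The two terms with smallest $j$ determine $\tau b^{3N-j}$ and $\tau ub^{3N-3j}$ up to $O(1)$. They therefore determine $u$ up to $O(b^{-N})$. So $\limsup_NB_{N,\delta}$ has dimension at most $\omega(\delta)/\log_2b$, and $E''$ has dimension zero.

If $u\notin E''$, there is $\delta>0$ such that $u\notin B_{N,\delta}$ for all large $N$. Write a large $t$ as $\tau b^{3N}$. By Eq. (1), $t\alpha_{sj}=x_j+O(b^{-N/3})$ in the stated range of $j$. More than $\delta N$ indices then have $\|t\alpha_{sj}\|>\rho/2$, and
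$$\big|\mathbb Ee^{i\pi ty''}\big|=\prod_j|\cos(\pi t\alpha_{sj})|\le\cos(\pi\rho/2)^{\delta N}.$$
This is $O(t^{-\sigma})$ for some $\sigma>0$. ∎
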